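# Histogram-Based Mutual Information Estimation without Product Bins: Sharp Bounds on the Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work studies histogram-based mutual information (MI) estimation with bins that need not be product sets. Under the complexity and shrinking-cell conditions of Silva and Narayanan, the product form turns out to be unnecessary for strong consistency. The shape of the bins governs instead the estimation error, that is, the error in estimating the information retained by the partition, uniformly over all distributions. The relevant parameter is the induced matching number of a bin. For collections of partitions with at most $M$ bins, matching numbers at most $\nu$ and logarithmic growth function at most $\Gamma$, where $12\le M\le\Gamma\le n$, the worst-case minimax error from $n$ samples has exact order $\log(1+\sqrt{\nu M\Gamma/n})$. The plug-in estimate attains this order. A fixed partition admits a uniformly vanishing error if and only if its matching numbers are finite. For a fixed partition, fixed accuracy and large $M$, product bins need $O(M)$ samples, while rectangles mixed with axis-parallel right triangles can need order $M^2/\log M$. With a general triangle as a bin, no sample size need suffice.

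## I. INTRODUCTION

Let $X$ and $Y$ be random vectors in $\mathbb R^p$ and $\mathbb R^q$ with joint law $P$, and put $Q=P_X\times P_Y$. Their mutual information is the divergence $I(X;Y)=D(P\|Q)$. A finite partition $\pi$ of $\mathbb R^p\times\mathbb R^q$ retains the amount

$$I_\pi(P)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)},\tag{1}$$

which is the Stein exponent for testing $P$ against $Q$ from bin labels alone. A histogram estimate of the MI incurs the approximation error $I(X;Y)-I_\pi(P)$ and the error made in estimating $I_\pi(P)$.

Following Darbellay and Vajda [2], Silva and Narayanan [1], [3] let the partition depend on the data. They proved strong consistency through bounds on the estimation error that do not depend on $P$. They require every bin to be a product $A_1\times A_2$, and describe this as "strictly necessary" for estimating $Q$ from paired samples. The requirement is kept in later work on pruned trees and independence testing [4], [5].

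However, the product of the empirical marginals is defined on every Borel set, and it has been used with non-product test functions [6]. We ask how far the requirement can be relaxed. The contributions are the following.

1. For strong consistency it can be dropped. The complexity and shrinking-cell conditions of [1] suffice for arbitrary Borel bins (Theorem 1).
2. For a distribution-free bound on the estimation error, its exact substitute is a bound on the *induced matching number* of the bins. We obtain the worst-case minimax rate for collections of partitions (Theorem 2). We also obtain the rate for each individual partition, up to a factor depending on its number of bins (Theorem 3).
3. Even mild departures from product form are costly. Cutting rectangles along a diagonal can raise the required sample size from $O(M)$ to order $M^2/\log M$, for every estimator (Theorem 4).

All our lower bounds concern the retained information (1), the target of the estimation-error analysis in [1], [4], [5]. They are not lower bounds for estimating $I(X;Y)$ itself.

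The closest earlier lower bounds are those of McAllester and Stratos [7], who exploit unseen probability mass, and those for two-sample divergence estimation with a bounded likelihood ratio [8], [9]. In the two-sample problem, $Q$ can be perturbed freely. Here it is determined by $P$, all $n^2$ pairs $(X_i,Y_j)$ are available, and the geometry of the bins decides which perturbations exist. For the logarithmic factor in Theorem 4 we use moment matching, as in [8]–[10], and the smoothing device of [11].

## II. PRELIMINARIES

Logarithms are natural, $n\ge2$, and $c,C$ denote positive absolute constants. The law $P$ is an arbitrary Borel probability measure. Partitions are finite and Borel, and suprema over partitions are assumed measurable. We write $P_n$ for the empirical measure of i.i.d. samples $Z_i=(X_i,Y_i)$, $i\le n$, and

$$Q_n=\frac1{n^2}\sum_{i,j\le n}\delta_{(X_i,Y_j)}$$

for the product of its marginals.

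### A. Partition Schemes

A scheme assigns a partition $\pi_n$ to each sample of size $n$. Let $\mathcal A_n$ be the collection of its possible values. As in [12], $\mathcal M(\mathcal A)$ is the largest number of bins of a member of $\mathcal A$, and $\Delta_n^*(\mathcal A)$ is the largest number of partitions that $\mathcal A$ induces on $n$ points.

Besides the product form and a condition c.1 on the projections of the bins, [1] assumes the following for some $\tau\in(0,1)$.

- **c.2** $\log\Delta^*_n(\mathcal A_n)=o(n^\tau)$.
- **c.3** $\mathcal M(\mathcal A_n)=o(n^\tau)$.
- **c.4** Each bin holds at least $k_n$ samples, where $k_n/n^{(1+\tau)/2}$ has a finite positive limit.
- **c.5** For each $\epsilon>0$, the total $P$-mass of the bins of diameter above $\epsilon$ tends to zero almost surely.

For $n\ge5$, any $2n$ points can be split into five groups of size at most $n/2$, and a partition of the points is determined by its traces on the unions of two groups. Hence $\Delta^*_{2n}\le(\Delta_n^*)^{10}$, and c.2 also holds for $\Delta^*_{2n}$.

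### B. A Combinatorial Indicator of Bin Shape

An *induced matching* of $A\subset\mathbb R^p\times\mathbb R^q$ is a list $(x_1,y_1),\dots,(x_t,y_t)$ such that $(x_i,y_j)\in A$ exactly when $i=j$. The *matching number* $\nu(A)$ is the supremum of the lengths of such lists, and $\nu(\pi)=\max_{A\in\pi}\nu(A)$. Induced matchings are a strict form of the fooling sets of communication complexity [13].

Two properties will be used. First, $\nu(A\cup A')\le\nu(A)+\nu(A')$. Second, a *comparison set*

$$\{(x,y)\in A_1\times A_2:\ u(x)\le v(y)\}$$

has matching number at most one, and the same holds with strict inequality. Indeed, if the set contains $(x_1,y_1)$ and $(x_2,y_2)$ with $u(x_1)\le u(x_2)$, it contains $(x_1,y_2)$. Product sets and their intersections with one halfspace are comparison sets.

**LEMMA 1:** For every $P$ and every Borel set $A$ with $\nu(A)<\infty$,

$$P(A)^2\le2\nu(A)\,Q(A).\tag{2}$$

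*Proof:* Assume $A\neq\emptyset$. Draw $N$ samples, of which $k$ fall in $A$. Join two of these $k$ indices when $(X_i,Y_j)\in A$ or $(X_j,Y_i)\in A$. Independent sets of this graph are induced matchings, so by Turán's theorem it has at least $(k^2/\nu(A)-k)/2$ edges. Counting the $k$ diagonal pairs as well gives $Q_N(A)\ge P_N(A)^2/(2\nu(A))$. Take expectations and let $N\to\infty$. ∎

We say that $\mathcal A$ has *type* $(M,\nu,\Gamma)$, with $M,\nu$ positive integers, if

$$\mathcal M(\mathcal A)\le M,\qquad\sup_{\pi\in\mathcal A}\nu(\pi)\le\nu,\qquad\max\{M,\log\Delta_{2n}^*(\mathcal A)\}\le\Gamma.$$

### C. Hellinger Inequalities

For probability vectors let $H(a,a')=\|\sqrt a-\sqrt{a'}\|_2$. Write $H_\pi$ for this distance between two measures restricted to $\pi$. The square $H^2$ is jointly convex and at most $2$.

**LEMMA 2:** Suppose $\mathcal M(\mathcal A)\le\Gamma$ and $\log\Delta^*_{2n}(\mathcal A)\le\Gamma$. Let

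$$h=\sup_{\pi\in\mathcal A}\max\{H_\pi(P_n,P),\,H_\pi(Q_n,Q)\}.$$

Then $\mathbb E\,e^{nh^2/16}\le e^{3\Gamma}$.

*Proof:* We symmetrize as in [12]. Let $P_n'$ come from an independent sample $(Z_i')$. Condition on the unordered pairs $\{Z_i,Z_i'\}$, and represent their orders by independent signs $\varepsilon_i$. Let $S_A$ count the pooled points in $A$, and discard empty bins. Then

$$nH_\pi^2(P_n,P_n')\le\|B\varepsilon\|^2,\qquad B_{A,i}=\frac{1_A(Z_i)-1_A(Z_i')}{\sqrt{S_A}}.$$

The inequality $(s-t)^2\le2s^2+2t^2$ gives $\|B^{\mathsf T}g\|^2\le2\|g\|^2$. With $g$ standard Gaussian,

$$\mathbb E\,e^{\|B\varepsilon\|^2/8}=\mathbb E\,e^{\langle g,B\varepsilon\rangle/2}\le\mathbb E\,e^{\|g\|^2/4}\le2^{\Gamma/2}.$$

Sum over the traces of $\mathcal A$ on the pooled sample, and replace $P_n'$ by $P$ using Jensen's inequality. This gives

$$\mathbb E\exp\Big(\frac n8\sup_\pi H_\pi^2(P_n,P)\Big)\le2^{\Gamma/2}e^\Gamma.\tag{3}$$

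Next, $Q_n=\frac1nP_n+\frac{n-1}nU_n$. By Hoeffding's representation [14], $U_n$ is an average of empirical measures, each formed from $\lfloor n/2\rfloor$ i.i.d. draws from $Q$. Convexity and (3), applied to these draws, give

$$\mathbb E\exp\Big(\frac n{16}\sup_\pi H^2_\pi(Q_n,Q)\Big)\le e^{1/8}2^{\Gamma/2}e^\Gamma.$$

Add the two bounds and use $\Gamma\ge1$. ∎

**LEMMA 3:** Let $a,b,a',b'$ be probability vectors with $\sum a^2/b\le\chi$ and $\sum a'^2/b'\le\chi$, where $\chi\ge2$ and $0/0=0$. Put $h=\max\{H(a,a'),H(b,b')\}$. Then

$$|D(a\|b)-D(a'\|b')|\le10\log(1+h\sqrt\chi).$$

*Proof:* Let $b^*=\max\{b,b'\}$ coordinatewise, and discard coordinates where it vanishes. With $F(s)=\sum[s^2\log(s^2/b^*)-s^2]$,

$$D(a\|b)-D(a'\|b')\le\sum a\log\frac{b^*}b+F(\sqrt a)-F(\sqrt{a'}).$$

By the Jensen and Cauchy–Schwarz inequalities, the sum on the right is at most

$$2\log\Big(1+\sum\frac a{\sqrt b}\big(\sqrt{b^*}-\sqrt b\big)\Big)\le2\log(1+h\sqrt\chi).$$

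On the segment from $\sqrt a$ to $\sqrt{a'}$, convexity gives $\sum s^2\le1$ and $\sum s^4/b^*\le\chi$. Moreover,

$$\|\nabla F(s)\|^2=4\sum s^2\log^2(s^2/b^*).$$

Coordinates with $s^2\le b^*$ contribute at most $4e^{-2}\sum b^*\le8e^{-2}$ to this sum. The others contribute at most $\log^2(e+\chi)$, by Jensen's inequality for the concave function $w\mapsto\log^2(e+w)$. Thus $\|\nabla F\|\le\sqrt6\log(e+\chi)$. Finally, since $h\le\sqrt2$, concavity of the logarithm gives

$$h\log(e+\chi)\le2h\log(1+\sqrt{2\chi})\le2\sqrt2\log(1+h\sqrt\chi).$$

As $2+2\sqrt{12}<10$, the claim follows by symmetry. ∎

### D. Tools for Lower Bounds

We use three standard facts [15, Ch. 2].

- The total variation (TV) distance between two $n$-fold product laws is at most $\sqrt n\,H$.
- (Le Cam.) Suppose two sample laws are within TV distance $v$ and their parameters differ by $g$. Then every estimator has mean absolute error at least $g(1-v)/2$ under one of them.
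- (Assouad.) Suppose sample laws are indexed by $\{\pm1\}^N$ and neighboring laws are within TV distance $v$. Then every estimator of the index has expected Hamming error at least $N(1-v)/2$ under one of them.

Our hard distributions are described with finite support. Suppose each point in the product of the marginal supports is interior to its bin. Adding small independent uniform noises to $X$ and $Y$ then leaves all $P(A)$ and $Q(A)$ unchanged and does not increase TV distances. In that case the lower bound also holds over distributions with bounded densities.

## III. HISTOGRAM-BASED CONSTRUCTION WITH ARBITRARY BINS

For any scheme, define

$$\hat I_n=I_{\pi_n}(P_n)=\sum_{A\in\pi_n}P_n(A)\log\frac{P_n(A)}{Q_n(A)}.\tag{4}$$

This is finite because $Q_n\ge P_n/n$. For product bins it is the estimate of [1].

**THEOREM 1:** If a scheme with arbitrary Borel bins satisfies c.2, c.3 and c.5, then $\hat I_n\to I(X;Y)$ almost surely.

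*Proof:* Put $K=n^{(1-\tau)/4}$. By Lemma 2 and the Borel–Cantelli lemma, almost surely for large $n$, both $\sum_{A\in\pi_n}|P_n(A)-P(A)|$ and $\sum_{A\in\pi_n}|Q_n(A)-Q(A)|$ are at most $2h\le K^{-2}$. Let

$$f_K(a,b)=\sup_{1/K\le u\le K}\{a\log u-b(u-1)\}.$$

The unrestricted supremum is $f(a,b)=a\log(a/b)-a+b$, and $\hat I_n=\sum_Af(P_n(A),Q_n(A))$. Since $f_K$ is $K$-Lipschitz in each argument,

$$\Big|\sum_Af_K(P_n(A),Q_n(A))-J_n\Big|\le\frac2K,\qquad J_n=\sum_Af_K(P(A),Q(A))\le I(X;Y).$$

For a bounded continuous $g$, take $u=\exp(\inf_Ag)$ on the bin $A$. Condition c.5 gives

$$\liminf_nJ_n\ge\int g\,dP-\int e^g\,dQ+1.$$

The supremum of the right side over $g$ is $I(X;Y)$, by the Donsker–Varadhan formula [16, Lemma 1.4.3]. Hence $\liminf_n\hat I_n\ge I(X;Y)$.

For the reverse bound assume $I(X;Y)<\infty$. The difference $f-f_K$ vanishes if $b/K\le a\le Kb$. It is at most $b/K$ if $a<b/K$, and at most $a\log n$ if $Kb<a\le nb$. Let $E$ be the union of the bins with $P_n(A)>KQ_n(A)$. Then

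$$\hat I_n\le I(X;Y)+3/K+P_n(E)\log n.$$

Since $Q_n(E)\le1/K$, we have $Q(E)\le2/K$. With $r=dP/dQ$,

$$P_n(E)\le K^{-2}+2K^{-1/2}+P(r>\sqrt K).$$

This is $o(1/\log n)$ because $\log^+r$ is $P$-integrable. ∎

## IV. MAIN RESULTS

The convergence in Theorem 1 holds separately for each $P$. We now consider guarantees that are uniform in $P$. The minimax estimation error of a collection is

$$R_n(\mathcal A)=\inf_{\hat J}\ \sup_P\ \mathbb E\sup_{\pi\in\mathcal A}|\hat J_\pi-I_\pi(P)|,$$

where each $\hat J_\pi$ is an arbitrary function of the $n$ samples. For a single partition we write $R_n(\pi)$.

**THEOREM 2:**

(i) Let $\mathcal A$ have type $(M,\nu,\Gamma)$, and let $\mathcal E=\sup_{\pi\in\mathcal A}|I_\pi(P_n)-I_\pi(P)|$. For every $P$ and $\epsilon>0$,

$$\mathbb E\,\mathcal E\le10\log\Big(1+10\sqrt{\frac{\nu M\Gamma}n}\Big),\qquad\mathbb P(\mathcal E>\epsilon)\le\exp\Big(3\Gamma-\frac{n\epsilon^2}{3200\,\nu M}\Big).$$

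(ii) For all $p,q,\nu\ge1$ and $12\le M\le\Gamma\le n$, there is a finite collection $\mathcal A$ of type $(M,\nu,\Gamma)$ with

$$R_n(\mathcal A)\ge c\log\Big(1+\sqrt{\frac{\nu M\Gamma}n}\Big).$$

This holds even over distributions with bounded densities under which all bins are equiprobable.

*Proof of (i):* Lemma 1 applies to both $P$ and $P_n$, so the hypotheses of Lemma 3 hold with $\chi=2\nu M$. Hence $\mathcal E\le10\log(1+h\sqrt{2\nu M})$, with $h$ as in Lemma 2. That lemma gives $\mathbb Eh^2\le48\Gamma/n$. The two claims follow from Jensen's and Markov's inequalities. ∎

*Proof of (ii):* It suffices to work in the plane, since further coordinates can be ignored. Put $m=\lfloor M/3\rfloor\ge4$ and $T=m\nu$.

*Step 1: the partitions.* Group the columns $[i-1,i)$, $1\le i\le T$, into $m$ slabs of $\nu$ consecutive columns. Let $i_j$ be the first column of slab $j$. On column $i$, set $v(x)=i+1$ and

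$$u(x)=\begin{cases}(i+1)(x-i+1)&\text{if $i$ is the first column of its slab},\\ i&\text{otherwise.}\end{cases}$$

Attach all $x\notin[0,T)$ to the first slab, with $u=v=0$ there. Over slab $j$ take the three bins

$$A_j=\{u(x)\le y<v(x)\},\qquad B_j=\{y<u(x)\},\qquad C_j=\{y\ge v(x)\}.$$

Call this partition $\pi^\circ$. If $\nu=1$, its bins inside $[0,T)\times[0,T+2)$ are rectangles and right triangles with axis-parallel legs.

In each column $i_j$, choose finitely many *gates* $w$ with $0<u(w)<1/2$. To *close* a gate is to reset $u$ to $i_j$ on a small interval around it. In $\pi^\circ$ all gates are open. Whichever gates are closed, $B_j$ and $C_j$ are comparison sets and $A_j$ is a union of $\nu$ comparison sets. So all matching numbers are at most $\nu$.

*Step 2: the distributions.* Put $x_i=i-1/(i+1)$, so that $u(x_i)=i$, and put $y_l=l+1/2$ for $0\le l\le T+1$. Give the gates weights $\theta(w)\ge0$, with total at most $1/4$ in each slab. To generate a sample, draw $i$ uniformly from $\{1,\dots,T\}$ and let $j$ be its slab. Then output, with probability $1/3$ each,

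$$(x_i,y_i),\qquad(x_i,y_0),\qquad(W,y_{T+1}).$$

Here $W$ equals a gate $w$ of slab $j$ with probability $\theta(w)$, and equals $x_{i_j}$ otherwise. Every bin has probability $1/(3m)$. All points in the product of the marginal supports are interior to their bins, so Section II-D supplies versions with bounded densities.

On the support of $P_Y$, a closed gate has the same bin labels as $x_{i_j}$. So if all gates are closed,

$$Q(A_j)=\frac1{3mT},\qquad Q(B_j)=\frac{\beta_j}{3mT},$$

where $\beta_j\ge T$, and neither $\beta_j$ nor $Q(C_j)$ depends on $\theta$. Opening $w$ moves $Q$-mass $\gamma_j\theta(w)/(3m)$ from $B_j$ to $A_j$, where

$$\gamma_j=P_Y\{y_0,\dots,y_{i_j-1}\}\in[1/3,2/3].$$

Let $\theta_j$ be the total open weight in slab $j$, and put $\xi_j=\gamma_jT\theta_j\le T/6$. We obtain the exact formula

$$I_\pi(P)=I_0-\frac1{3m}\sum_{j=1}^m\phi_j(\xi_j),\qquad\phi_j(\xi)=\log(1+\xi)+\log\Big(1-\frac\xi{\beta_j}\Big),\tag{5}$$

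where $I_0$ depends on neither the weights nor the set of open gates. Since $T\ge4$,

$$\phi_j'(\xi)\ge\frac1{2(1+\xi)}\qquad\text{for }0\le\xi\le T/6.\tag{6}$$

*Step 3: testing.* Put $s=\lfloor\Gamma/m\rfloor$ and $z=\sqrt{msT/n}\le\sqrt T$. Place $s$ pairs of gates in each slab. A vector $\sigma\in\{\pm1\}^{ms}$ selects one gate from each pair. Let $\pi_\sigma$ have exactly the selected gates open. These $2^{ms}\le e^\Gamma$ partitions form $\mathcal A$.

Let $P_\sigma$ give weight $1/(10Ts)$ to each selected gate and $(1+z)^2/(10Ts)$ to each other gate. The total per slab is at most $1/4$, because $1+z\le\frac32\sqrt T$. For neighboring sign vectors,

$$H^2(P_\sigma,P_{\sigma'})=\frac{2z^2}{30\,mTs}=\frac1{15n}.$$

Now let $\sigma$ and $\sigma'$ disagree on a fraction $f_j$ of the pairs in slab $j$. For the partition $\pi_\sigma$, passing from $P_\sigma$ to $P_{\sigma'}$ changes $\xi_j$ from $\gamma_j/10$ to $(\gamma_j/10)[1+f_j(2z+z^2)]$. By (5), (6) and concavity,

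$$I_{\pi_\sigma}(P_\sigma)-I_{\pi_\sigma}(P_{\sigma'})\ge\frac1{6m}\sum_j\log\Big(1+\frac{f_jz}{16}\Big)\ge\frac{d_H(\sigma,\sigma')}{6ms}\log\Big(1+\frac z{16}\Big),\tag{7}$$

where $d_H$ is the Hamming distance.

Given an estimator, let $\hat\sigma$ minimize $\max_{\pi\in\mathcal A}|\hat J_\pi-I_\pi(P_{\hat\sigma})|$. By the triangle inequality, the error of $\hat J$ under $P_\sigma$ is at least half the right side of (7) with $\sigma'=\hat\sigma$. Assouad's bound gives $\mathbb E\,d_H(\sigma,\hat\sigma)\ge ms/3$ for some $\sigma$. Therefore

$$R_n(\mathcal A)\ge\tfrac1{36}\log(1+z/16).$$

Since $z^2\ge\nu M\Gamma/(8n)$, the result follows. ∎

The matching number matters for every partition, and not only for those just constructed. Call $\pi$ *degenerate* if the bin containing $(x,y)$ depends only on $x$ or only on $y$. In that case $I_\pi\equiv0$.

**THEOREM 3:** Every nondegenerate partition $\pi$ with $M$ bins satisfies

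$$c\log\Big(1+\sqrt{\frac{\nu(\pi)}n}\Big)\le R_n(\pi)\le C\log\Big(1+M\sqrt{\frac{\nu(\pi)}n}\Big).$$

In particular, $R_n(\pi)\to0$ if $\nu(\pi)<\infty$, and $R_n(\pi)=\infty$ for every $n$ otherwise.

*Proof:* The upper bound is Theorem 2(i) with $\Gamma=M$.

For the lower bound, first suppose that a bin $A$ has an induced matching $(x_i,y_i)_{i\le t}$ with $t\ge200$. Let $P$ put mass $1/(2t)$ on each $(x_i,y_i)$ and mass $1/2$ on $(x_2,y_1)$. Then $P(A)=1/2$ and $Q(A)=3/(4t)$. Put

$$\eta=(8nt)^{-1/2},\qquad P'=(1-\eta)P+\eta\,\delta_{(x_1,y_1)}.$$

We have $H^2(P,P')\le\chi^2(P'\|P)\le2t\eta^2=1/(4n)$.

Let $Q'$ be the product of the marginals of $P'$. Every bin $B$ satisfies $P'(B)\le(1+\eta)P(B)$ and $Q'(B)\ge(1-\eta)^2Q(B)$. Because $P_Y\{y_1\}\ge1/2$, we also have

$$Q'(A)\ge(1-\eta)^2Q(A)(1+2t\eta/3).$$

Consequently,

$$I_\pi(P')\le(1-\eta)I_\pi(P)+\eta\log\frac{2t}3+\log\frac{1+\eta}{(1-\eta)^2}-\frac12\log\Big(1+\frac{2t\eta}3\Big).$$

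The two middle terms sum to at most $\eta(4+\log t)$. On the other hand, concavity, $\eta\le(8t)^{-1/2}$ and $t\ge200$ give

$$\log(1+2t\eta/3)\ge\eta\sqrt{8t}\,\log(1+\sqrt{t/18})\ge4\eta(4+\log t).$$

Hence $I_\pi(P)-I_\pi(P')\ge\frac14\log(1+\sqrt{t/(18n)})$. Le Cam's bound proves the claim when $\nu(\pi)\ge200$, including when it is infinite.

It remains to show that $R_n(\pi)\ge c/\sqrt n$ always holds. By nondegeneracy, there are $x$ and $y$ such that the bin label is constant on neither $\{x\}\times\mathbb R^q$ nor $\mathbb R^p\times\{y\}$. So the bin $A$ containing $(x,y)$ omits some $(x',y)$ and some $(x,y')$.

Put masses $\sin^2\varphi$ and $\cos^2\varphi$ on $(x,y)$ and $(x',y')$. At $\varphi=0$ we have $I_\pi=0$. At $\varphi_0=\arcsin(2^{-1/2})<1$ we have $P(A)-Q(A)\ge1/4$, so $I_\pi\ge1/8$ by Pinsker's inequality. Divide $[0,\varphi_0]$ into $\lceil2\sqrt n\rceil$ equal steps. Each step has Hellinger length at most $1/(2\sqrt n)$, and one of them changes $I_\pi$ by at least $1/(24\sqrt n)$. Le Cam's bound completes the proof. ∎

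**REMARK 1:** Let $A$ be the triangle with vertices $(0,0)$, $(1,1)$ and $(1,2)$. The points $(4^{-i},\frac32\,4^{-i})$, $1\le i\le t$, form an induced matching for every $t$, and none of the associated pairs $(x_i,y_j)$ lies on the boundary. Thus the partition $\{A,A^c\}$ has infinite minimax error for every $n$, even over distributions with densities.

## V. APPLICATIONS

### A. Replacing the Product Form in the Design Conditions

**COROLLARY 1:** Suppose a scheme satisfies c.2–c.4 and its bins have matching numbers $O(n^{(1-\tau)/2})$. Then

$$\sup_P\mathbb E\,|\hat I_n-I_{\pi_n}(P)|\to0.\tag{8}$$

Conversely, let $\tau\in(1/3,1)$ and let $\nu_n$ be integers with $\nu_n/n^{(1-\tau)/2}\to\infty$. Then (8) fails for some scheme that satisfies c.2–c.4 and has matching numbers at most $\nu_n$.

*Proof:* Condition c.4 gives $M\le n/k_n=O(n^{(1-\tau)/2})$, while c.2 and c.3 allow $\Gamma=o(n^\tau)$. So Theorem 2(i) gives (8).

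For the converse and large $n$, take

$$M=\lfloor n/(2k_n)\rfloor,\qquad\nu=\min\{\nu_n,\lfloor n/M^2\rfloor\},\qquad\Gamma=n/(\nu M).$$

Then $12\le M\le\Gamma=o(n^\tau)$. Theorem 2(ii) supplies a collection and a law $P$ with $\mathbb E\,\mathcal E\ge c\log2$. Let the scheme choose a member maximizing $|I_\pi(P_n)-I_\pi(P)|$ for this $P$. If some bin then has fewer than $k_n$ samples, let it use the one-bin partition instead. This scheme satisfies c.2–c.4.

Under $P$, the bin counts are the same for all members, and each has mean at least $2k_n$. The exception therefore has probability at most $Me^{-k_n/4}$. Also $\mathcal E\le\log(2\nu M)$, by (2) and Jensen's inequality. So the mean error stays bounded away from zero. ∎

**REMARK 2:** Condition c.1 of [1] is not needed for (8), even when the bins are products. Also, in fixed dimension, take a partition into $O(n/l_n)$ boxes and cut each box by one data-dependent hyperplane. The resulting bins have matching number at most one. Each is an intersection of boundedly many halfspaces, so $\Gamma=O(M\log n)$. Thus (8) holds if $l_n/\sqrt{n\log n}\to\infty$. This covers such refinements of both statistically equivalent blocks and tree-structured partitions, over the whole range of bin sizes allowed in [1].

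### B. Rectangles versus Right Triangles

Let $n_\epsilon(\pi)$ be the least $n\ge2$ with $R_n(\pi)\le\epsilon$.

**THEOREM 4:**

(i) If $\pi$ consists of $M$ product bins, then $R_n(\pi)\le7\sqrt{M/n}$.

(ii) For each $\epsilon>0$ there are positive constants $c_\epsilon,C_\epsilon,M_\epsilon$ such that, for all $M\ge M_\epsilon$ and $\nu\ge1$,

$$c_\epsilon\frac{\nu M^2}{\log M}\le\sup_{|\pi|\le M,\ \nu(\pi)\le\nu}n_\epsilon(\pi)\le C_\epsilon\frac{\nu M^2}{\log M}.$$

The lower bound holds for $\pi^\circ$, even over bounded densities. For $\nu=1$, these densities are supported on a rectangle that $\pi^\circ$ divides into rectangles and axis-parallel right triangles.

*Proof of (i):* We begin with a bound for any partition with at most $M$ bins and matching numbers at most $\nu$. Write $a_A=P(A)$ and $b_A=Q(A)$, and let $\hat a$ be the bin frequencies in $N$ samples. Then

$$D(\hat a\|b)-D(a\|b)=\sum(\hat a-a)\log(a/b)+D(\hat a\|a).$$

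By (2), $\sum a\log^2(a/b)\le1+\sum a^2/b\le3\nu M$. Also $\mathbb E\,D(\hat a\|a)\le\log(1+M/N)\le\sqrt{M/N}$. Hence

$$\mathbb E\,|D(\hat a\|b)-I_\pi(P)|\le3\sqrt{\nu M/N}.\tag{9}$$

For a product bin $A=A_1\times A_2$ of positive probability, let $U=P_n(A_1\times\mathbb R^q)/P_X(A_1)$. Then $\mathbb E[P_n(A)\mid U]=a_AU$, and $U$ has mean one and variance $V\le1/(na_A)$. Moreover,

$$\mathbb E\,U|\log U|\le\mathbb E\,U\log U+2\,\mathbb E(1-U)_+\le\log(1+V)+\sqrt V\le2\sqrt V.$$

Replacing $P_X$ by its empirical version in $D(\hat a\|b)$ therefore costs at most $2\sum_A\sqrt{a_A/n}\le2\sqrt{M/n}$ in mean. The same holds for $P_Y$. Add (9) with $\nu=1$ and $N=n$. ∎

*Proof of the lower bound in (ii):* Use $\pi^\circ$ with one open gate per slab, and put $L=\lceil2\log m\rceil$.

We first construct two priors with matching moments. Take the nodes $r_0=1/2$ and $r_l=l^2$ for $1\le l\le L$. Their Lagrange weights at zero are $\ell_l=\prod_{i\ne l}r_i/(r_i-r_l)$. The signed measure

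$$\Lambda=\delta_0-\sum_{l=0}^L\ell_l\,\delta_{r_l}$$

annihilates polynomials of degree at most $L$. For $l\ge1$,

$$|\ell_l|=\frac1{l^2-1/2}\cdot\frac{(L!)^2}{(L-l)!\,(L+l)!}\le\frac1{l^2-1/2}.$$

These bounds sum to less than $3$, and $\sum_{l\ge0}\ell_l=1$. So the positive and negative parts of $\Lambda$ have equal mass, at most $4$. Normalize them to probability measures $\mu_0$ and $\mu_1$, whose first $L$ moments agree.

For $y>0$, the polynomial $\big[1-\prod_l\frac{r_l-r}{r_l+y}\big]/(r+y)$ in $r$ has degree $L$ and interpolates $1/(r+y)$ at the nodes. Since $\sum_l1/r_l<4$,

$$\int\frac{d\Lambda(r)}{r+y}=\frac1y\prod_l\frac{r_l}{r_l+y}\ge\frac{e^{-4y}}y.$$

Integrating over $y>\alpha$, where $0<\alpha<1/4$, gives

$$\Big|\int\log(1+r/\alpha)\,d(\mu_0-\mu_1)(r)\Big|\ge\frac1{4e}\log\frac1{4\alpha}.$$

Fix $\alpha$ so that the right side equals $12\epsilon$.

Under prior $k\in\{0,1\}$, let the variables $\alpha\xi_j$ be i.i.d. with law $\mu_k$. The gate weights $\theta_j=\xi_j/(\gamma_jT)$ are at most $\bar\theta=3L^2/(\alpha T)$, which is below $1/4$ for large $M$. As $M\to\infty$, uniformly in $\nu$, the terms $\log(1-\xi_j/\beta_j)$ in (5) tend to zero. The average of the terms $\log(1+\xi_j)$ has standard deviation at most $\log(1+L^2/\alpha)/\sqrt m\to0$. Thus, under the two priors, $I_{\pi^\circ}(P)$ is within $o(1)$ in mean of two numbers at least $4\epsilon$ apart.

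Reveal the index $i$ and the type of each sample. Their law does not depend on the weights. What remains in slab $j$ is a sequence of $n_j$ Bernoulli$(\theta_j)$ variables, where $n_j\sim\mathrm{Bin}(n,1/(3m))$. Expand its law $(\delta_0+\theta_j(\delta_1-\delta_0))^{\otimes n_j}$ in powers of $\theta_j$. Terms of degree at most $L$ cancel between the priors. Given the revealed data, the slabs are independent. So the two mixture laws of the sample have TV distance at most

$$\sum_j\sum_{l>L}\mathbb E\binom{n_j}l(2\bar\theta)^l\le m\sum_{l>L}\frac1{l!}\Big(\frac{2nL^2}{\alpha\nu m^2}\Big)^l.$$

If $n\le\alpha\nu m^2/(20L)$, this is at most $m\sum_{l>L}(e/10)^l\le1/m$. Le Cam's bound gives $R_n(\pi^\circ)\ge2\epsilon-o(1)>\epsilon$. ∎

*Proof of the upper bound in (ii):* We first estimate $\log\mu$ from one variable $K\sim\mathrm{Poi}(\mu)$. Let $S=\epsilon\log M/16$, which exceeds one for large $M$. For $1\le s\le S$, let $L_s$ be Poisson with mean $\rho_s=\log M/(4s)$. With $\Psi$ the digamma function, define

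$$\psi(k)=\Psi(k+1)-\int_1^Sg_s(k)\,\frac{ds}s,\qquad g_s(k)=(1-s)^k\,\mathbb P(L_s\ge k).$$

The function $g_s$ is the smoothed Good–Toulmin weight of [11]. It satisfies $|g_s|\le\mathbb E\,s^{L_s}\le M^{1/4}$. To bound its bias, use the identities

$$\sum_{k\le l}\frac{(-y)^k}{k!}=e^{-y}+\int_0^y\frac{(-v)^l}{l!}\,e^{v-y}\,dv,\qquad\mathbb E\,\frac{(-v)^{L_s}}{L_s!}=e^{-\rho_s}J_0(2\sqrt{\rho_sv}),$$

where the Bessel function satisfies $|J_0|\le1$. Taking $y=(s-1)\mu$ gives

$$|\mathbb E\,g_s(K)-e^{-s\mu}|\le e^{-\rho_s}\le1/\rho_s.$$

Let $E_1(x)=\int_x^\infty e^{-y}\,dy/y\le x^{-1/2}$. Then $\mathbb E\,\Psi(K+1)=\log\mu+E_1(\mu)$, and the Poisson Poincaré inequality gives $\operatorname{Var}\Psi(K+1)\le\mu\,\mathbb E(K+1)^{-2}\le1$. Therefore

$$|\mathbb E\,\psi(K)-\log\mu|\le(S\mu)^{-1/2}+\epsilon/4,\qquad\operatorname{Var}\psi(K)\le2+2M^{1/2}\log^2S.\tag{10}$$

Now use $3N$ samples, where $N=\lceil3072\,\nu M^2/(\epsilon^3\log M)\rceil$. The first $N$ give the frequencies $\hat a$. Mismatching the others in disjoint pairs gives $N$ independent draws from $Q$. Use a Poisson number of these draws, with mean $\lambda=N/2$. If that number exceeds $N$, output zero. This event costs at most $2\log(2\nu M)/N=o(1)$ in mean, so we may analyze the estimator as if the supply of draws were unlimited.

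For each bin with $\hat a_A>0$, assign its $Q$-draws uniformly at random to $\kappa_A=\lceil M\hat a_A\rceil$ groups. Given $\hat a$, the group counts $K_{A,l}$ are independent Poisson variables with means $\lambda b_A/\kappa_A$. Set

$$\hat J=\sum_{A:\,\hat a_A>0}\frac{\hat a_A}{\kappa_A}\sum_{l=1}^{\kappa_A}\Big[\log\frac{\lambda\hat a_A}{\kappa_A}-\psi(K_{A,l})\Big].$$

The weights $\hat a_A/\kappa_A$ are at most $1/M$ and sum to one over all groups. By (10), the conditional variance of $\hat J$ tends to zero as $M\to\infty$. By (10) and (2), its conditional mean differs from $D(\hat a\|b)$ by at most

$$\frac\epsilon4+\sqrt{\frac{2\nu}{S\lambda}}\sum_{A:\,a_A>0}\frac{\hat a_A\sqrt{\kappa_A}}{a_A}.$$

For large $M$ we have $N\ge M$, and Cauchy–Schwarz gives $\mathbb E[\hat a_A\sqrt{\kappa_A}]\le a_A\sqrt{2+Ma_A}$. The last display therefore has mean at most

$$\epsilon/4+M\sqrt{6\nu/(S\lambda)}\le\epsilon/2.$$

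Together with (9), this gives $\mathbb E|\hat J-I_\pi(P)|\le\epsilon/2+o(1)$, uniformly in $\nu$, $\pi$ and $P$. Averaging out the auxiliary randomness does not increase the error. ∎

**REMARK 3:** For the right-triangle partition $\pi^\circ$, Theorem 4 shows that any fixed accuracy requires $M=O(\sqrt{n\log n})$. The bins must then hold, on average, at least order $\sqrt{n/\log n}$ samples. So once bins may be cut along a diagonal, no estimator can lower the exponent $1/2$ underlying c.4 and keep a distribution-free guarantee on the estimation error.
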